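# A Classification Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's clustering axioms become satisfiable when the number of clusters is part of the input. We ask which functions then satisfy them, and give a complete answer under three further conditions: the output is unaffected by renaming the points, by discarding whole clusters, and by listing every point twice. Up to ties, the functions form a one-parameter family. Each optimizes the sum of the $p$-th powers of the in-cluster distances, for a single $p\in[-\infty,\infty]\setminus\{0\}$. Single-Linkage is $p=-\infty$ and Min-Sum $k$-clustering is $p=1$. We assume no objective function, continuity, hierarchy or spanning tree. As consequences we obtain uniqueness theorems for Min-Sum and Single-Linkage, and show that unless P = NP, Single-Linkage is the only polynomial-time function obeying the axioms.

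## 1 Introduction

An axiomatic theory of clustering should tell a user who accepts certain principles which methods remain available. Kleinberg [Kle03] proposed three principles, Scale-Invariance, Richness and Consistency, and showed that no method satisfies them all. Bosagh Zadeh and Ben-David [ZB09] studied the version in which the number of clusters $k$ is given. There both Single-Linkage and Min-Sum qualify. They singled out Single-Linkage by requiring that the output depend only on the order of the distances and only on the minimum spanning tree. They left open the characterization of other functions, Min-Sum in particular, and the construction of a taxonomy.

We give the whole taxonomy, after adding three axioms called Symmetry, Locality and Doubling. Our main result (theorem 12) says that a function satisfying the six axioms minimizes
$$\mathrm{cost}_p(\Gamma)=\frac1p\sum_{C\in\Gamma}\ \sum_{\{i,j\}\subseteq C} d(i,j)^p$$
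for one real $p\ne0$, or is one of the limits $p=\pm\infty$. The same $p$ serves for all data sets and all $k$. None of the axioms mentions an objective or a sum, so both have to be extracted from the partitions that the function returns.

Doubling is used only once, to exclude variants of Single-Linkage that favor clusters of odd size. We show that such a variant exists (theorem 2), and that the other five axioms allow no other kind of exception.

After fixing notation, we state the axioms in section 2, show that they are satisfiable, and prove the classification. Section 3 derives the uniqueness theorems and the taxonomy (table 1).

**More related work**

Single-Linkage has been characterized among hierarchical methods by Jardine and Sibson [JS71] and by Carlsson and Mémoli [CM10]. Bosagh Zadeh and Carlsson [ZC12] adapt the approach of [ZB09] to Max-Sum clustering, using an axiom about Gomory–Hu trees. Each of these results isolates one method.

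Ackerman, Ben-David and Loker [ABL10a] characterize the class of linkage-based methods, and in [ABL10b] they tabulate the properties of common algorithms. We take Symmetry and Locality from them, along with the idea of recovering a linkage from a clustering function. Their characterization assumes that the function is hierarchical, which fails for all but one member of our family. Puzicha, Hofmann and Buhmann [PHB00] place axioms on objective functions, so an objective is given at the outset. Kuroda et al. [KDGT26] show that Kleinberg's axioms have uncountably many solutions when the output is a hierarchy.

In spirit our theorem is closest to that of Roberts [Rob79] in mechanism design, where a monotonicity condition also forces a rule to optimize a sum. Roberts' theorem needs unrestricted valuations and does not apply here.

**Formal Preliminaries**

Let $S\subset\mathbb N$ be finite. An *edge* is a pair of points of $S$, and a *distance function* $d$ gives each edge a positive length. As in [Kle03, ZB09], the triangle inequality is not required. A *partitioning function* $F$ returns a partition $F(d,k)$ of $S$ into $k$ nonempty clusters, for every $S$, $d$ and $1\le k\le|S|$.

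An edge is *inner* for a partition $\Gamma$ if it lies in a cluster, and *outer* otherwise. We write $\Gamma\setminus\Delta$ for the edges that are inner for $\Gamma$ and outer for $\Delta$. A *$\Gamma$-transformation* weakly shortens inner edges and weakly lengthens outer edges. It is *strict* if every length changes.

When all distances are equal, $F$ has to break ties arbitrarily. We therefore say that a $k$-partition $\Gamma$ **wins** at $d$, or is a *$k$-winner*, if $F(d_n,k)=\Gamma$ for some sequence $d_n\to d$. The set of $d$ at which $\Gamma$ wins is closed. Every output sufficiently near $d$ is a winner at $d$.

For real $p\neq0$, let $F_p$ minimize $\mathrm{cost}_p$, breaking ties by a fixed order on partitions. For the two limits, sort the edges by length, breaking ties by a fixed order on edges.

- $F_{-\infty}$ prefers $\Gamma$ to $\Delta$ if the shortest edge on which they differ is inner for $\Gamma$. This is Single-Linkage.
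- $F_{\infty}$ prefers $\Gamma$ to $\Delta$ if the longest edge on which they differ is outer for $\Gamma$. This is minimum-diameter clustering, refined lexicographically.

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $F$ and the number of points. We write $X\asymp Y$ if also $Y\lesssim X$.

A *gauge* is a nondecreasing function $f:(0,\infty)^m\to(0,\infty)$ with $f(\alpha x)=\alpha f(x)$. It satisfies $\min x\lesssim f(x)\lesssim\max x$. We extend it to $[0,\infty)^m$ by $f(x)=\inf_{\epsilon>0}f(x+\epsilon\mathbf 1)$. The extension is continuous, because $x_n\to x$ implies $(1-\epsilon)x\le x_n\le x+\epsilon\mathbf 1$ for large $n$. We write $\|x\|_q=(\sum x_i^q)^{1/q}$ for all $q>0$, and $\|x\|_\infty=\max x$.

## 2 Classification Theorem

The first three axioms are those of [Kle03], in the form used by [ZB09].

SCALE-INVARIANCE. *$F(\alpha d,k)=F(d,k)$ for all $\alpha>0$.*

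$k$-RICHNESS. *Every $k$-partition of $S$ equals $F(d,k)$ for some $d$.*

CONSISTENCY. *If $d'$ is an $F(d,k)$-transformation of $d$, then $F(d',k)=F(d,k)$.*

The other three are required only up to ties.

SYMMETRY. *Renaming the points takes winners to winners.*

LOCALITY. *If $\Gamma$ wins at $d$, then every nonempty subfamily of $\Gamma$ wins at the restriction of $d$ to its union.*

That is, discarding some clusters gives no reason to rearrange the rest. This holds for any method that minimizes a sum of cluster costs, such as $k$-means or $k$-median.

DOUBLING. *Let $\Gamma$ be the only $k$-winner at $d$. Replace each point by two copies at distance $\epsilon$, which inherit its other distances. For all small $\epsilon$, the doubled version of $\Gamma$ wins.*

This is a weak form of the duplication conditions of [FV71], since all points are repeated equally often. We first check that the axioms can be satisfied.

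**Theorem 1.** *For every $p\in[-\infty,\infty]\setminus\{0\}$, $F_p$ satisfies all six axioms.*

*Proof.* The comparison of $\Gamma$ with $\Delta$ involves only the edges on which they differ. Scaling does not affect it, and a $\Gamma$-transformation can only help $\Gamma$. The winners are the minimizers for finite $p$, and the outputs under all orderings of equal edges for $p=\pm\infty$. This gives Scale-Invariance, Consistency, Symmetry and Locality. For $k$-Richness, give the inner edges length 1 and make the outer edges very long.

It remains to check Doubling. For $p<0$ and small $\epsilon$, copies stay together, and partitions that keep them together compare as before.

For $0<p<\infty$, set $\epsilon=0$ and choose one copy of each point at random. A partition $\Theta$ of the doubled set induces a random partition of $S$ into at most $k$ clusters, with expected cost $\mathrm{cost}_p(\Theta)/4$. Every outcome other than $\Gamma$ costs more than $\Gamma$, and only the doubled $\Gamma$ always induces $\Gamma$. So it is the unique minimizer, and it remains so for small $\epsilon$.

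Finally, $F_\infty$ scans the edges from longest to shortest, declaring an edge outer if the declared edges remain $k$-colorable. If the four copies of each edge are scanned consecutively, each gets the same decision as the original. □

**Parity-Linkage**

Define the cost of a spanning forest $T$ to be
$$\sum_{e\in T}\log d(e)\;-\;\#\{\text{trees of }T\text{ with an odd number of points}\}.$$
*Parity-Linkage* returns the trees of the cheapest spanning forest with $k$ trees. Ties are broken by the secondary cost $\sum_{e\in T}2^{\mathrm{rank}(e)}$, for a fixed ranking of the edges.

**Theorem 2.** *Parity-Linkage satisfies the first five axioms but not Doubling.*

*Proof.* All the forests have $|S|-k$ edges, which gives Scale-Invariance. Symmetry, Locality and $k$-Richness follow as in theorem 1.

For Consistency, change one edge at a time. Lengthening an outer edge, or shortening an edge of the optimal forest $T$, leaves $T$ optimal. So shorten an inner edge $f\notin T$, and suppose that the new optimum $T'$ contains $f$. Removing $f$ from $T'$ splits a tree into two pieces. Let $P$ be one of them, of even size if possible. The path in $T$ between the ends of $f$ has an edge $e$ leaving $P$. The forest $T'-f+e$ has at least as many odd trees as $T'$, and $T-e+f$ has the same clusters as $T$. Hence, with the new lengths,
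$$\mathrm{cost}(T-e+f)+\mathrm{cost}(T'-f+e)\le \mathrm{cost}(T)+\mathrm{cost}(T').$$
Since $T'-f+e$ avoids $f$, it costs at least as much as $T$. So $T'=T-e+f$, and the clusters are unchanged.

Now let $a,a'$ be very close, let $v$ be at distance 2 from both, and let $z$ be at distance 1 from $v$ and far from $a,a'$. The only 2-winner is $aa'v\,|\,z$. After doubling, all clusters are even, and the copies of $v$ go with those of $z$. □

The same exchange shows that the optimal forest lies in the minimum spanning tree. So Parity-Linkage is MST-Coherent, and Order-Consistency cannot be weakened to Scale-Invariance in the uniqueness theorem of [ZB09].

**The linkage of a consistent function**

From here until theorem 12, $F$ is any function satisfying the first five axioms.

**Lemma 3.** *The following hold, with a constant $L$ depending only on $F$ and $|S|$.*

*(a) A winner $\Gamma$ still wins after a $\Gamma$-transformation, and is the only winner after a strict one.*

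*(b) If $d'$ is a $\Theta$-transformation of $d$ for every $k$-winner $\Theta$ at $d$, then $d$ and $d'$ have the same $k$-winners.*

*(c) Let $\Gamma\ne\Delta$ be $k$-partitions. If every edge of $\Delta\setminus\Gamma$ is at least $L$ times as long as every edge of $\Gamma\setminus\Delta$, then $\Delta$ does not win.*

*(d) Let $k\ge2$ and divide $S$ into two sides. If the edges between the sides are at least $L$ times as long as all others, no cluster of a $k$-winner meets both sides.*

*Proof.* (a) Let $d_n\to d$ have output $\Gamma$, and let $d'$ be the transformed function. Then $d_nd'/d\to d'$ also has output $\Gamma$. If the transformation is strict, every function near $d'$ is a $\Gamma$-transformation of some $d_n$.

(b) Let $d'_n\to d'$ have output $\Gamma$. For large $n$, the output at $d'_nd/d'$ is a winner at $d$, and by Consistency it equals $\Gamma$. The other inclusion is (a).

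(c) Take $d_\Gamma$ with output $\Gamma$. For large $L$, a function whose outer edges are at least $L$ times as long as its inner edges is a strict $\Gamma$-transformation of a multiple of $d_\Gamma$. So only $\Gamma$ wins there. We reach such a function by shortening the edges inner for both partitions and lengthening the edges outer for both. This is a $\Delta$-transformation.

(d) Cut the clusters along the two sides, merge pieces on the same side until $k$ remain, and apply (c). □

By (a), to prove that winners satisfy a closed condition, it suffices to treat unique winners. By (d) and Locality, a unique winner remains one when a distant point is added as an extra cluster.

To *probe* $(d,k)$ with $y>0$, where $k<|S|$, add two points $z,z'$ at distance $y$ from each other and very far from $S$, and ask for $k+2$ clusters. By (d) and Locality, each winner is of one of two kinds:

- *open*: a $k$-winner on $S$, together with $\{z\}$ and $\{z'\}$;
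- *closed*: a $(k+1)$-winner on $S$, together with $\{z,z'\}$.

Let $A,B$ be disjoint nonempty sets. Shorten the edges inside $A$ and inside $B$ until $\{A,B\}$ is the only 2-winner on $A\cup B$, and probe with $k=1$. There is one open and one closed candidate. By (b), which of them win depends only on $y$ and the lengths between $A$ and $B$. By (c), only the closed one wins for small $y$, and only the open one for large $y$. If the closed one wins at $y$, a strict transformation followed by scaling shows that it wins alone at each $y'<y$.

So there is a threshold $\ell(A,B)$ below which only the closed candidate wins, and above which only the open one wins. We call it the **linkage**. It is a gauge in the lengths between $A$ and $B$, and is invariant under renaming. By Symmetry, the linkage of two single points is their distance. We write $\ell(x_1,\dots,x_m)$ for the linkage of one point with $m$ others at distances $x_1,\dots,x_m$.

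**Lemma 4.** *(a) Let $\Gamma'$ be obtained from a winner $\Gamma$ by splitting one cluster into $A$ and $B$. Then $\ell(A,B)\le\ell(C,D)$ for any two clusters $C,D$ of $\Gamma'$.*

*(b) A 2-winner has the largest linkage among all 2-partitions of $S$.*

*Proof.* We may assume that the winner is unique.

(a) Make the edges inside the clusters of $\Gamma'$ very short. Then $\Gamma$ is the only $k$-winner and $\Gamma'$ is the only $(k+1)$-winner. Probe with $y<\ell(A,B)$. By Locality on $A\cup B\cup\{z,z'\}$, the open candidate does not win. So the closed one does, and Locality on $C\cup D\cup\{z,z'\}$ gives $y\le\ell(C,D)$.

(b) Let $\{P,Q\}$ win, and probe $(d,1)$ with $y>\ell(P,Q)$. The closed candidate cannot win, so the open one does. By (a), every split of $S$ has linkage at most $\ell(\{z\},\{z'\})=y$. □

Say that a proper part $A$ of a cluster $P$ *defects* if $\ell(A,P\setminus A)>\ell(A,Q)$ for another cluster $Q$. By lemma 4(a), nothing defects in a winner.

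**Lemma 5.** *$F$ has one of two types.*

- *Short type: $\ell(A,B)\asymp$ the shortest edge between $A$ and $B$, for all $A,B$.*
- *Long type: $\ell(x_1,\dots,x_m)\asymp\max x_i$, for all $m$.*

*For the short type, the following also hold.*

*(i) If $S$ is divided into at least $k$ blocks, and the edges inside blocks are short enough, then no $k$-winner cuts a block.*

*(ii) If $\ell(A,B)\le\min\{\ell(A,C),\ell(B,C)\}$, then $\ell(A\cup B,C)\ge\ell(A\cup C,B)$.*

*Proof.* Let $\phi(t)=\ell(1,t)$. Then $\phi(t)$ is nondecreasing and $\phi(t)/t$ is nonincreasing.

*Step 1: $\phi$ is bounded, or $\phi(t)/t$ is bounded away from zero.* Suppose not. Choose $s<1$ so small that $\ell(s,s)<1$ and $\ell(1,s)=s\phi(1/s)>s$. Choose $t$ so large that $\phi(2\phi(t))<s\phi(t)$. On four points, put
$$d(a,u)=1,\quad d(b,u)=d(u,v)=s,\quad d(b,v)=t,\quad d(a,v)=2\phi(t),$$
and make $d(a,b)$ very large. If $a$ and $b$ share a cluster of a 2-partition, then $a$ defects, since $\phi$ is unbounded. The other 2-partitions fail as follows.

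| Partition | Defector | Reason |
|---|---|---|
| $\{a\},\{b,u,v\}$ | $\{u,v\}$ | $\ell(s,t)\ge s\phi(t)>\phi(2\phi(t))$ |
| $\{a,u,v\},\{b\}$ | $u$ | $\ell(1,s)>s$ |
| $\{a,v\},\{b,u\}$ | $v$ | $2\phi(t)>\ell(s,t)$ |
| $\{a,u\},\{b,v\}$ | $u$ | $1>\ell(s,s)$ |

So nothing wins, a contradiction.

*Step 2: if $\phi$ is bounded, $F$ has the short type.* The short-type estimate holds on at most three points. Assume it on fewer than $n$ points. We first deduce (i) and (ii) on $n$ points.

If a winner cuts a block, some cluster meets two blocks. Split that cluster along block boundaries. The linkage of this split is bounded below, independently of the edges inside blocks. The new partition has at least three clusters, and two of them are joined by a very short edge. This contradicts lemma 4(a), and proves (i).

For (ii), by continuity we may take the hypothesis to be strict. Make $A,B,C$ blocks as in (i). By lemma 4(a) the 2-winner is $\{A\cup B,C\}$, and lemma 4(b) gives (ii).

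Now let $|P|+|Q|=n\ge4$. By monotonicity, it suffices to bound $\ell(P,Q)$ uniformly in $t>1$ when the lengths between $P$ and $Q$ lie in $\{1,t\}$ and at least one is 1. We use induction on the number of $t$'s, the case of none being trivial.

If there is a $t$, then after possibly exchanging $P$ and $Q$, some proper subset $A\subset P$ has edges of both lengths to $Q$. Put $B=Q$ and $C=P\setminus A$. Then $\ell(A,B)$ is bounded. For a large constant $K$, give the edges between $A$ and $C$ length $K$, and multiply those between $B$ and $C$ by $K$. By (ii), the original $\ell(P,Q)$ is at most $\ell(A\cup B,C)$. This is $K$ times the linkage of a pattern with a 1 and with fewer $t$'s.

*Step 3: if $\phi(t)/t$ is bounded away from zero, $F$ has the long type.* Let $m\ge3$ be the first length at which the estimate fails. Then $\ell(1,\epsilon,\dots,\epsilon)\to0$ as $\epsilon\to0$, with $m$ arguments.

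Take points $a,b,u$ and a set $E$ of $m-1$ further points, with $v\in E$. Choose $1\gg\epsilon_1\gg\dots\gg\epsilon_6$ in turn, and then $T$ large. Put
$$d(u,v)=1,\quad d(a,u)=\epsilon_1,\quad d(b,u)=\epsilon_2,\quad d(b,E)=\epsilon_3,$$
$$d(a,b)=\epsilon_4,\quad d(u,E-v)=\epsilon_5,\quad d(E,E)=\epsilon_6,\quad d(a,E)=T.$$
We find a defector in every 2-partition. The estimate is available within clusters of at most $m$ points.

- Suppose $E$ is cut. If the cluster of $a$ has at most $m$ points, a point of $E$ defects from it. Otherwise the other cluster is a single point $x\in E$, and $E-x$ defects.
- In $Ea\,|\,bu$ and in $Eau\,|\,b$, the point $a$ defects.
- In $Eab\,|\,u$, the point $a$ defects if $\ell(\epsilon_4,T,\dots,T)$ is unbounded in $T$. Otherwise $\ell\lesssim\min$ with $m$ arguments, and $E\cup\{b\}$ defects because $\epsilon_4\gg\epsilon_5$.
- In $a\,|\,Ebu$, the point $b$ defects because $\epsilon_3\gg\epsilon_4$.
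- In $ab\,|\,Eu$, the point $u$ defects because $1\gg\epsilon_1$.
- In $abu\,|\,E$, the point $b$ defects because $\epsilon_2\gg\epsilon_3$.
- In $au\,|\,Eb$, the point $u$ defects because $\epsilon_1>\ell(1,\epsilon_2,\dots,\epsilon_2)$.

Again nothing wins, a contradiction. □

For both types the exponent comes from a version of Bohnenblust's theorem [Boh40].

**Lemma 6.** *Let $g$ be a nondecreasing, homogeneous function of finite multisets of nonnegative numbers. Suppose that $g$ ignores zeros, that $g(x)=x$, and that $g(U,x)=g(g(U),x)$ whenever $x\le g(U)$. Then $g=\|\cdot\|_q$ for some $q\in(0,\infty]$.*

*Proof.* By adding entries one at a time, we see that $U$ may be replaced by $g(U)$ whenever all other entries are at most $g(U)$. Let $\gamma(m)$ be the value of $g$ on $m$ ones. Replacing groups of ones gives $\gamma(mn)=\gamma(m)\gamma(n)$. Since $\gamma$ is nondecreasing, $\gamma(m)=m^\alpha$ for some $\alpha\ge0$.

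If $\alpha=0$, then $g=\max$. Otherwise, replacing groups in increasing order of size gives $g(m_1^\alpha,\dots,m_j^\alpha)=(\sum m_i)^\alpha$. Homogeneity extends this to rational $m_i$, and monotonicity to real $m_i$. Take $q=1/\alpha$. □

**The short type**

**Lemma 7.** *If $F$ has the short type, then one of the following holds for all $A,B$, where $e$ ranges over the edges between them.*

*(a) $\ell(A,B)=\big(\sum_e d(e)^{-q}\big)^{-1/q}$, for a fixed $q\in(0,\infty)$.*

*(b) $\ell(A,B)=\min_e d(e)$ if $|A|$ and $|B|$ are both odd, and $\ell(A,B)=\lambda^{-1}\min_e d(e)$ otherwise, for a fixed $\lambda\ge1$.*

*Proof.* Regard $\sigma=1/\ell$ as a gauge in the matrix of reciprocal lengths, and allow zero entries. It is comparable to the largest entry. Let $M,N,R$ be the matrices on $A\times B$, $A\times C$ and $B\times C$. Applying lemma 5(ii) twice, and using continuity, we get
$$\sigma(M)=\sigma(N)\ge\sigma(R)\quad\Longrightarrow\quad \sigma\begin{pmatrix}N\\R\end{pmatrix}=\sigma\begin{pmatrix}M\\R^{\top}\end{pmatrix}.\tag{1}$$
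The last term does not involve $N$. So for fixed dimensions and fixed $R$, the value of $\sigma$ on $N$ stacked over $R$ depends only on $\sigma(N)$, provided $\sigma(N)\ge\sigma(R)$.

Divide a matrix into one row and the rest, and let $N$ be the part with larger $\sigma$. We may permute the columns of $N$ alone without changing the value. By Symmetry we may also permute the columns of the whole matrix. So the entries of any one row can be permuted, and likewise those of any one column. Thus $\sigma$ is symmetric in all its entries.

Let $\kappa(a,b)=\kappa(b,a)>0$ be the value of $\sigma$ on an $a\times b$ matrix with a single 1 and zeros elsewhere, and put $g=\sigma/\kappa$. The case $R=0$ shows that appending zero rows or columns multiplies $\sigma$ by a constant, and so leaves $g$ unchanged. Hence $g$ depends only on the multiset of nonzero entries.

In (1), take $|A|=|B|=|C|$. Let $N$ have entries $U$, let $M$ have the single entry $g(U)$, and let $R$ have the single entry $x\le g(U)$. This gives $g(U,x)=g(g(U),x)$. By lemma 6, $g=\|\cdot\|_q$.

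Now let the three sets have sizes $a,b,c$. Give $M,N,R$ the single entries $1/\kappa(a,b)$, $1/\kappa(a,c)$ and $x$. Taking first $x=0$ and then $x=1/\kappa(b,c)$ in (1) yields
$$\kappa(a+b,c)\,\kappa(a,b)=\kappa(a+c,b)\,\kappa(a,c),\tag{2}$$
$$\|(\kappa(b,c),\kappa(a,c))\|_q=\|(\kappa(b,c),\kappa(a,b))\|_q.\tag{3}$$
If $q<\infty$, then (3) makes $\kappa$ constant. Since $\kappa(1,1)=1$, this is (a).

If $q=\infty$, then (3) says that the two largest of $\kappa(a,b),\kappa(a,c),\kappa(b,c)$ are equal. In particular $\kappa(1,c)\ge1$. Put $\lambda=\kappa(1,2)$. By (2),
$$\kappa(2,c)=\kappa(1,c+1)\,\kappa(1,c)\ge\kappa(1,c).$$
If $\kappa(1,c)\le\lambda$, the sizes $1,2,c$ therefore give $\kappa(2,c)=\lambda$, and so $\kappa(1,c+1)=\lambda/\kappa(1,c)$. Thus $\kappa(1,c)$ alternates between 1 and $\lambda$. Finally, (2) with $b=1$ reads $\kappa(a+1,c)=\kappa(a,c)\kappa(1,a+c)/\kappa(1,a)$, and induction on $a$ gives (b). □

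In case (a), call $w=d^{-q}$ the *weight* of an edge, and call the total inner weight of a partition its *gain*. Lemma 4(a) says that winners are *locally optimal*: one split followed by one merge cannot increase the gain. We now show that they are globally optimal. Step 3 of the proof clones a vertex, as in Zykov's symmetrization [Zyk49].

**Lemma 8.** *In case (a) of lemma 7, every winner maximizes the gain, and so minimizes $\mathrm{cost}_{-q}$.*

*Proof.* We allow zero weights, defining winners through limits of positive weights. Winners are still locally optimal. They still win when inner weights rise or outer weights fall, and when a point with zero weights is added as an extra cluster. We also use the following fact.

*Entry principle.* Let $\Gamma$ win at $w_0$, and let $w_t$ continuously raise the weights of a set $E$ of its outer edges. Then $\Gamma$ wins up to and including the first time that some winner has an inner edge in $E$.

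Indeed, let $t$ precede that time, and let $w^n\to w_0$ have output $\Gamma$. For large $n$, the output at $w^n+w_t-w_0$ has all of $E$ outer, so by Consistency it is $\Gamma$. The first time itself follows by taking a limit.

We prove by induction on $r$, for all point sets, that a $k$-winner $\Gamma$ has at least the gain of every $k$-partition $\Delta$ whose common refinement with $\Gamma$ has at most $k+r$ parts. The case $r=1$ is local optimality. Let $r\ge2$, and suppose that $\mathrm{gain}(\Delta)>\mathrm{gain}(\Gamma)$. We may assume that the weights are positive. Call the $k+r$ parts of the common refinement *blocks*.

Make the following $\Gamma$-transformation. Set to zero the weights that are outer for both partitions. Perturb the others slightly, so that the nonzero total weights between pairs of blocks are distinct. Make the weights inside blocks very large. All other weights used below are bounded independently of these, so as in lemma 5(i) no winner will cut a block.

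We may therefore treat the blocks as vertices and ignore their internal weights. A pair of vertices has positive weight exactly when it is inner for $\Gamma$ or for $\Delta$. Say that two partitions *overlap* if some pair of vertices is inner for both. The induction hypothesis gives:

> (∗) A winner has at least the gain of every partition with equally many clusters that it overlaps. In particular, overlapping winners have equal gain.

This remains true after adding one vertex and one cluster.

1. *We make both partitions win.* Scale up the weights of the inner pairs of $\Delta$. Eventually $\Gamma$ is not locally optimal. So at some moment $\Gamma$ wins together with a partition $\Delta'$ that overlaps $\Delta$. By (∗), $\mathrm{gain}(\Delta')\ge\mathrm{gain}(\Delta)>\mathrm{gain}(\Gamma)$, and so $\Delta'$ does not overlap $\Gamma$. It must then contain all inner pairs of $\Delta$, so $\Delta'=\Delta$. Fix these weights. Let $h$ be the largest gain of a $(k+1)$-partition of the vertices. Since $r\ge2$, we have $h>0$.

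2. *We attach a new vertex.* Let $Q$ be either $\Gamma$ or $\Delta$. It has at least two inner pairs. Choose one, $av$, that is not the heaviest, and let $B$ be its cluster. Write $\deg$ for the total weight from a vertex to the rest of $B$, and name the ends so that $\deg a\ge\deg v$.

   Add a vertex $b$ and one more cluster, and regard $b$ as a singleton of $\Gamma$ and of $\Delta$. Raise $y=w(ab)$ from zero until a winner $\Theta$ first joins $a$ and $b$. This must happen, since $Q$ is not locally optimal for large $y$. At that moment $\Gamma$ and $\Delta$ still win. All partitions that join $a$ and $b$ overlap, so (∗) gives $\mathrm{gain}(\Theta)=h+y$.

3. *We show that $\mathrm{gain}(\Theta)=\mathrm{gain}(Q)$.* By (∗), we may assume that they do not overlap. From $\Theta$ we could split off $b$ and merge along the heaviest inner pair of $Q$. Local optimality therefore gives $y>w(av)$.

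   Set $w(bx)=t\,w(ax)$ for $x\in B-a$, and raise $t$ from zero. These pairs are outer for both $Q$ and $\Theta$. At $t=1$, exchanging $v$ and $b$ increases the gain of $Q$ by
   $$y+\deg a-w(av)-\deg v>0,$$
   so $Q$ is not locally optimal. Hence at some $t<1$, both $Q$ and $\Theta$ win together with a partition $\Xi$ in which the cluster of $b$ meets $B-a$ in a nonempty set $Z$.

   That cluster contains $a$. Otherwise we could split off $b$, losing $t\sum_{x\in Z}w(ax)$, and merge the remainder with the cluster of $a$, gaining at least $\sum_{x\in Z}w(ax)$. So $\Xi$ overlaps both $\Theta$ and $Q$, and (∗) proves the claim.

4. *We compare the two choices of $Q$.* With $Q=\Delta$, we have $h+y>\mathrm{gain}(\Gamma)$ at the end of step 2, while $\Gamma$ wins. By (∗), no $(k+1)$-partition of the original vertices with gain $h$ overlaps $\Gamma$. With $Q=\Gamma$, the winner $\Theta$ has smaller gain than $\Delta$, so it does not overlap $\Delta$. Deleting $b$ from this $\Theta$ leaves a $(k+1)$-partition of gain $h$ that overlaps neither $\Gamma$ nor $\Delta$. Hence $h=0$, a contradiction. □

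**The long type**

In the next three lemmas, $F$ has the long type and $k<|S|$. The *diameter* of a partition is the length of its longest inner edge. Let $D(d)$ be the least diameter of a $k$-partition.

**Lemma 9.** *Every $k$-winner has diameter $\lesssim D(d)$.*

*Proof.* Assume that the winner is unique and that $D(d)=1$, attained by $\Delta$. Probe with a large constant $y$. If the open candidate wins, then lemma 4(a) and the long-type estimate show that each inner edge is $\lesssim y$, as required. We show that no closed candidate wins.

Suppose one does. Its $k+1$ clusters in $S$ meet only $k$ clusters of $\Delta$. Take a minimal subfamily $R_0,\dots,R_m$ that meets fewer clusters of $\Delta$ than it has members. Its union $Y$ meets exactly $m\ge1$ of them, in sets $C_1,\dots,C_m$.

By minimality and Hall's marriage theorem, we can number these sets so that there are points $t_i\in R_i\cap C_i$ for $1\le i\le m$. Any $i\le m$ of the $R$'s meet at least $i$ of the $C$'s. We can therefore order the pairs $(R_i,C_i)$ so that each $C_i$ also contains a point $s_i\in R_0\cup\dots\cup R_{i-1}$.

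List $Y$ as $t_1,\dots,t_m$, followed by the remaining points of $R_0,R_1,\dots,R_m$ in turn. Put $H(t_i)=\{t_1,\dots,t_{i-1}\}$. For any other $v\in R_h\cap C_j$, let $H(v)$ be $\{t_i:i\ne j\}$, with $t_h$ replaced by $s_h$ if it occurs. Call an edge of $Y$ *free* if it lies in no $R_i$ and in no $C_i$. Each $H(v)$ has at most $m-1$ points, all earlier than $v$ and joined to $v$ by free edges.

Define $d'$ on $Y$ as follows. Edges that are not free get length $\min(d,1)$. Edges from $v$ to $H(v)$ get length $L_v$, where the constants $L_v\gg1$ decrease rapidly along the list. The other free edges get length 1.

In an $m$-partition, some cluster avoids $H(v)$. If $v$ shared a cluster with a point of $H(v)$, it would defect to that cluster. So an $m$-winner at $d'$ separates the $t_i$, and by induction along the list it puts each $v\in C_j$ with $t_j$. Thus $\{C_1,\dots,C_m\}$ is the only $m$-winner.

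Probe $(d',m)$ with $y$, which we take much larger than all $L_v$. Lemma 4(a) excludes the closed candidates, so $\{C_1,\dots,C_m,\{z\},\{z'\}\}$ is the only winner. But by Locality, $\{R_0,\dots,R_m,\{z,z'\}\}$ wins when the restriction of $d$ to $Y$ is probed. Now use $d'$ on the edges that are not free, and $\max(d,d')$ on the free edges. This is a transformation of each input for its winner, since $d\le1$ inside each $C_i$. That contradicts lemma 3(a) and (b). □

Next we construct an objective function. We attach a grid that lets all points of $S$ escape into separate clusters at a price, and ask how much $F$ is willing to pay.

**Lemma 10.** *For each $S$ and $k$, there is a function $V(\Gamma,d)$ that every $k$-winner minimizes. It is a gauge in the inner lengths of $\Gamma$, it is invariant under renaming, and it is comparable to the diameter of $\Gamma$.*

*Proof.* Let $n=|S|$. Add a grid of new points with $n$ rows and $n+k$ columns, and adjoin the points of $S$ to distinct columns. Keep $d$ on $S$. Give edges within a row length $\eta$, edges within an extended column length $y$, and all other edges length $T$. Ask for $n+k$ clusters.

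Let $\Pi$ be the partition into extended columns. For a $k$-partition $\Gamma$ of $S$, let $\Gamma^+$ consist of $\Gamma$ and the rows. We claim that for small $\eta$ and large $T$, each winner $\Theta$ is $\Pi$, or is $\Gamma^+$ for a winner $\Gamma$ on $S$.

By lemma 9, $\Theta$ has no inner edge of length $T$. If some row has all its points in different clusters, this forces $\Theta=\Pi$. Otherwise every row has two points in a common cluster, and that cluster lies inside the row. So $S$ meets at most $k$ clusters. Refine the partition induced on $S$ to a $k$-partition $\Gamma$. Then $\Gamma^+\setminus\Theta$ contains only row edges, and $\Theta\setminus\Gamma^+$ contains none. By lemma 3(c), $\Theta=\Gamma^+$, and Locality completes the claim.

Let $W(d)$ be the supremum of the $y$ such that, for every $\eta$, the partition $\Pi$ wins for all large $T$. Apply lemma 9 with small $\eta$. If $\Pi$ wins then $y\lesssim D(d)$, and if some $\Gamma^+$ wins then $D(d)\lesssim y$. So $W\asymp D$. All edges of $S$ are outer for $\Pi$, so $W$ is nondecreasing. It is also homogeneous and invariant under renaming.

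Lengthening outer edges of a winner $\Gamma$ does not change $W$. To see this, assume by continuity that $\Gamma$ is the only winner. For $y>W(d)$, small $\eta$ and large $T$, the only winner with the grid is $\Gamma^+$. By lemma 3(b), it remains the only winner after the lengthening.

Define $V(\Gamma,d)$ as the value of $W$ once the outer edges of $\Gamma$ are long enough for $\Gamma$ to win. By the last paragraph this is well defined, and it inherits the stated properties from $W$. If $\Gamma$ wins at $d$, then $V(\Gamma,d)=W(d)\le V(\Delta,d)$ for all $\Delta$. □

**Lemma 11.** *There is a $q\in(0,\infty]$, independent of $S$ and $k$, such that every winner minimizes $\|\cdot\|_q$ of its inner lengths.*

*Proof.* Let $r=|S|-k$. By adding distant points as extra clusters, we may assume that $|S|\ge2r$.

Suppose that $\Gamma$ has clusters $A\cup\{v\}$ and $\{z\}$, with $A$ nonempty. Let $\Delta$ be obtained by moving $v$ to $z$. We claim that
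$$V(\Gamma,d)=V(\Delta,d)\quad\text{if } d(v,z)=\ell(\{v\},A).\tag{4}$$
Make the edges that are outer for both very long. By lemma 9, only $\Gamma$ and $\Delta$ can win. If $d(v,z)<\ell(\{v\},A)$, then $v$ defects in $\Gamma$, so $\Delta$ wins and $V(\Delta,d)\le V(\Gamma,d)$. The opposite inequality on $d(v,z)$ gives the opposite conclusion. Continuity gives (4).

Order the points of each cluster arbitrarily, and let $P_v$ be the set of predecessors of $v$ in its cluster. While some cluster has three or more points, there is a singleton, because $k\ge r$. Use (4) to move the last point of that cluster to the singleton. The process ends with $r$ pairs. Hence
$$V(\Gamma,d)=\Phi\big(\ell(\{v\},P_v):P_v\ne\emptyset\big),\tag{5}$$
where $\Phi$ is the value of $V$ on $r$ pairs. It is a symmetric gauge, and $\Phi(x,0,\dots,0)=cx$ for some $c>0$. By continuity, (5) also holds with zero lengths.

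Apply (5) to a single cluster of $r+1$ points, in which a center has distances $x_1,\dots,x_r$ to the others and all other lengths are zero. First let only $x_1$ be nonzero. Placing the center second, and then last, gives $\ell(x_1,0,\dots,0)=x_1$. This holds for every $r$. For general $x$, placing the center after the first $j$ points now shows that
$$\Phi\big(\ell(x_1,\dots,x_j),x_{j+1},\dots,x_r,0,\dots,0\big)$$
does not depend on $j$. Comparing $j=1$ with $j=r$ gives $\Phi=c\,\ell$. Comparing $j=r-1$ with $j=r$ then gives
$$\ell(x_1,\dots,x_r)=\ell\big(\ell(x_1,\dots,x_{r-1}),x_r,0,\dots,0\big).$$
Setting $x_r=0$ shows that $\ell$ ignores zeros. So lemma 6 applies, and $\ell(x)=\|x\|_q$. By (5), $V(\Gamma,d)$ is $c$ times $\|\cdot\|_q$ of the inner lengths. □

**Theorem 12.** *A partitioning function that satisfies Scale-Invariance, $k$-Richness, Consistency, Symmetry, Locality and Doubling has the same winners as $F_p$, on all inputs, for exactly one $p\in[-\infty,\infty]\setminus\{0\}$.*

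*Without Doubling, the only other possibility is that $F$ has the linkage of lemma 7(b) with $\lambda>1$. In that case every cluster of a winner is connected by edges at most $\lambda$ times as long as the shortest outer edge.*

*Proof.* By lemmas 5 and 7 there are three cases.

1. *Long type.* Take $q$ from lemma 11. If $q<\infty$, winners minimize $\mathrm{cost}_q$. If $q=\infty$, let $\Gamma$ win, let $\Delta\ne\Gamma$, and make their common inner edges very short. Lemma 11 shows that the longest edge of $\Gamma\setminus\Delta$ is no longer than that of $\Delta\setminus\Gamma$. So $F=F_\infty$ when the lengths are distinct.

2. *Lemma 7(a).* By lemma 8, winners minimize $\mathrm{cost}_{-q}$.

3. *Lemma 7(b).* By lemma 4(a), every split of a cluster is crossed by an edge at most $\lambda$ times as long as the shortest outer edge. This is the stated connectivity. If $\lambda=1$, it makes $F=F_{-\infty}$ when the lengths are distinct.

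   If $\lambda>1$, choose $1<s<\lambda$. Take $a,a'$ very close, $v$ at distance $s$ from both, and $z$ at distance 1 from $v$ and far from $a,a'$. Since $s/\lambda<1$, lemmas 5(i) and 4(a) leave $aa'v\,|\,z$ as the only 2-winner. After doubling, the copies of $v$ have linkage $s/\lambda$ with the rest of their cluster, and $1/\lambda$ with the copies of $z$. They defect, so Doubling fails.

Apart from this last situation, $F$ agrees with some $F_p$ on a dense set of inputs. By lemma 3(a), each winner of either function at $d$ is its output on an open set with $d$ in its closure. So the two functions have the same winners. Finally, $F_p$ has linkage $\ell(x,y)=(x^p+y^p)^{1/p}$, read as the minimum or the maximum at the limits. This determines $p$. □

## 3 The taxonomy of consistent clustering functions

With theorem 12, a further property needs to be tested only on the family $F_p$. Call $F$ *hierarchical* if $F(d,k+1)$ always refines $F(d,k)$. Call it *additive* if a partition that wins at $d$ and at $d'$ also wins at $d+d'$. Single-Linkage is hierarchical and runs in polynomial time, and Min-Sum is additive.

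**Theorem 13.** *Let $F$ satisfy the six axioms. Then, up to ties:*

*(a) If $F$ is additive, it is Min-Sum $k$-clustering.*

*(b) If $F$ is hierarchical, it is Single-Linkage.*

*(c) If $F$ is not Single-Linkage, it is NP-hard to compute, with $k$ part of the input.*

*Proof.* (a) Both candidates in the definition of the linkage win exactly when $y=\ell$. Adding two such inputs gives $\ell(1,2)+\ell(2,1)=\ell(3,3)$. So the $p$-th power mean of 1 and 2 is $3/2$, which forces $p=1$.

(b) For $p>0$, take four points with $d(a,u)=d(v,b)=2$ and $d(u,v)=1$, and make the other edges very long. The 3-winner joins $u$ and $v$, but the 2-winner is $au\,|\,vb$. For $-\infty<p<0$, take a triangle with weights $d^p=1$ and a distant pair with weight $3/2$. The 4-winner joins the pair, but the 3-winner joins only the triangle.

(c) Let $G$ be a graph on $n$ vertices. Let $T$ be an integer of size polynomial in $n$ with $T^{|p|}>n^2$, or let $T=2$ if $p=\infty$. For $p>0$, give the edges of $G$ length $T$ and the other pairs length 1. Then $F(d,3)$ is a proper 3-coloring whenever one exists. For $-\infty<p<0$, give the edges of $G$ length 1 and the other pairs length $T$. Then $F(d,k)$ is a minimum $k$-cut of $G$. Finding one is NP-hard when $k$ is part of the input [GH94]. □

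The two properties of [ZB09] can also be read off the linkage. Order-Consistency forces $\ell(1,2)\in\{1,2\}$, so $p=\pm\infty$. MST-Coherence forces $\ell(1,t)$ to be constant for $t>1$, so $p=-\infty$.

| Exponent | Method | Order-Consistent | MST-Coherent | Hierarchical | Additive | Computation |
|---|---|:-:|:-:|:-:|:-:|:-:|
| $p=-\infty$ | Single-Linkage | ✓ | ✓ | ✓ | × | polynomial |
| $-\infty<p<0$ | Minimum $k$-cut on $d^p$ | × | × | × | × | NP-hard |
| $p=1$ | Min-Sum | × | × | × | ✓ | NP-hard |
| $0<p<\infty$, $p\ne1$ | Min-Sum on $d^p$ | × | × | × | × | NP-hard |
| $p=\infty$ | Lexicographic diameter | ✓ | × | × | × | NP-hard |

**Table 1:** The functions that satisfy the six axioms. By theorem 12, no row is missing.

## 4 Conclusions & future directions

Giving the number of clusters removes Kleinberg's impossibility, but leaves little freedom. A user who also accepts Symmetry, Locality and Doubling has only an exponent to choose. Unless P = NP, a user who further needs an efficient algorithm must take Single-Linkage or give up an axiom.

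Three questions remain. First, Locality lets our proof compare data sets of different sizes, and we do not know the classification without it. Second, without Doubling we have determined the linkage of the exceptional functions, but have not listed them all. Third, our constructions use distances that violate the triangle inequality, as Kleinberg's framework allows. More functions may appear if the axioms are imposed only on metrics.
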